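# Intersections of Tier-based Strictly 2-Local languages can require factorially long examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Intersections of Tier-based Strictly 2-Local (TSL$_2$) languages model phonotactic systems with several long-distance patterns. Like a single TSL$_2$ language, they can be learned from a positive sample whose size is bounded in terms of the alphabet alone. This paper determines that bound. Over $n$ symbols, the best learner for arbitrary intersections needs characteristic samples of worst-case total length $2^n n!$, up to factors polynomial in $n$. For $n\ge16$, a nonempty language on at most $2n^2$ tiers can have no string shorter than $(n-11)!$. We also give tradeoffs with the number of tiers, and prove that for each fixed $k\ge 2$ the worst-case sample size for arbitrary intersections of TSL$_k$ languages is $n^{(k-1+o(1))n}$.

## 1 Introduction

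This paper establishes how much positive data it takes to learn an intersection of *Tier-based Strictly Local* (TSL) languages (Heinz et al., 2011). A TSL$_k$ grammar erases the symbols outside a *tier* and forbids certain substrings of length $k$ in what remains. Jardine and Heinz (2016) induce a single tier for $k=2$ from *2-paths*, which record two symbols and the set of symbols between them. They bound the required sample by $O(n^3)$ for an alphabet of size $n$, and treat this as a constant. They close by asking about larger $k$ and about intersections.

A fixed alphabet supports only finitely many intersections, so some constant suffices for them too. The question is how it grows with $n$. There are only $2^{O(n)}$ paths, which suggests a bound of $2^{O(n)}$. We show that this is false, because several tiers together can force a string to list nearly all permutations of nearly the whole alphabet. The results are as follows, with $k=2$ in the first four.

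1. The greatest possible length of a shortest string lies between $(n-11)!$ and $e\cdot n!$ for $n\ge16$. The lower bound uses at most $2n^2$ tiers (Theorem 1).
2. With no limit on the number of tiers, the optimal worst-case sample size is $2^n n!$ up to polynomial factors (Theorem 2).
3. Not knowing the tiers can be the sole cause of a factorial cost. One target needs $O(n^3)$ data when its tiers are given, and a string of length at least $(n-12)!$ when one further tier is possible (Theorem 3).
4. With $m\le n^2$ tiers, the greatest length of a shortest string is $\binom{n+m}{n}$ up to a factor $2^{O(\min(n,m))}$ (Theorem 4).
5. For fixed $k$ and $n\le m\le n^2/\log n$, the optimal sample size is $(m/n)^{(k-1)n}$ up to a factor $2^{O(n)}$. For larger $m$ it is $n^{(k-1+o(1))n}$ (Theorem 5).

The lower bounds use no complexity assumption and do not restrict the learner's running time or the form of its hypotheses.

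Earlier work on these questions is algorithmic. Jardine and McMullin (2017) learn one tier for any $k$. Lambert (2021) does so online, and observes that interacting constraints defeat the known single-tier learners. For multi-tier languages (De Santo and Graf, 2019), McMullin et al. (2019) give a path-based learner for a restricted family, which De Santo and Aksënova (2021) extend to input-sensitive tiers. The closest work is that of Swanson (2025), whose learner covers all intersections of TSL$_2$ languages. We know of no earlier lower bound for these string languages that is superexponential in the alphabet size. Our results do not conflict with any guarantee for a fixed alphabet.

Several ingredients are borrowed. Lemma 1 is the tell-tale argument of Angluin (1980), and de la Higuera (1997) used long distinguishing strings to bound characteristic samples from below. Counters are a standard way to force long strings; Krebs et al. (2020) use binary ones in a richer logic of intervening symbols. Our permutation order is the mirror image of lexicographic order (Knuth, 2011, §7.2.1.2). For $k=2$, the first count in Lemma 2 reflects the correspondence between acyclic orientations of a hypergraph and vertices of its polytope (Benedetti et al., 2019). The main new step is a counter which stores about $n\log n$ bits using only forbidden pairs on tiers.

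§2 gives the motivation and §3 the definitions. §4 proves the upper bounds. §5 builds the permutation counter and derives its consequences for learning, and §6 varies $m$ and $k$. §7 discusses what remains open, and §8 concludes.

## 2 Linguistic motivation

A phonology generally uses more than one tier. Local restrictions occupy the tier of all segments, and each long-distance pattern may add another. Jardine and Heinz (2016) mention KiYaka, with one harmony pattern on vowels and another on liquids and nasals. Tiers can also overlap. Aksënova and Deshmukh (2018) conjectured that they are always disjoint or nested, but Gleim and Schneider (2023) report counterexamples.

Overlap lets simple constraints cooperate, as the following example of dissimilation shows.

**Example 1.** Let $\Sigma=\{a,b,c\}$. On each of the tiers $\{a,b\}$, $\{a,c\}$ and $\{b,c\}$, forbid adjacent identical symbols. A string may begin with any ordering of $\Sigma$, but can only continue by repeating that ordering. Thus $bcabca$ is well formed, while $bcacba$ has $cc$ on the tier $\{b,c\}$.

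Over $n$ symbols, the same constraints remember and copy any of $n!$ orderings. Segment inventories commonly have several dozen members, so this growth matters. At $n=40$, $n^3$ is $64{,}000$, whereas $(n-11)!$ exceeds $10^{30}$. The grammars below are not proposed as phonologies. They show what a learning guarantee has to cover if its hypothesis class allows tiers to combine freely.

## 3 Preliminaries

Let $\Sigma$ be an alphabet of $n$ symbols, and let $\rtimes,\ltimes\notin\Sigma$ be boundary symbols. Fix $k\ge2$ and put $h=k-1$. Constants in asymptotic notation may depend on $k$ only. Logarithms are to base 2.

### 3.1 Grammars and languages

For a tier $T\subseteq\Sigma$, let $E_T(w)$ be $w$ with the symbols outside $T$ erased. A string $w$ *attests* the pair $(T,f)$ if $f$ is a factor (substring) of length $k$ of $\rtimes^hE_T(w)\ltimes^h$. A set of strings attests whatever its members attest.

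**Definition 1.** A *constraint* is a tier $T$ with a set $R$ of forbidden $k$-factors. A string satisfies it if it attests no $(T,f)$ with $f\in R$. A *grammar* is a finite list of constraints, and its language consists of the strings satisfying them all. $\mathcal M_k(n,m)$ is the class of languages over $\Sigma$ whose grammars need at most $m$ tiers, where $1\le m\le\infty$.

These classes grow with $m$. They grow with $n$, since a new symbol can be added to one tier and banned there. They also grow with $k$, since a short factor can be forbidden by forbidding the longer factors that contain it.

**Definition 2.** $\ell_k(n,m)$ is the maximum, over nonempty $L\in\mathcal M_k(n,m)$, of the length of a shortest string in $L$.

### 3.2 Learning

We use characteristic samples of positive data (Gold, 1967; de la Higuera, 1997), as Jardine and Heinz do. A *learner* is any function from finite sets of strings to descriptions of languages. A finite set $C\subseteq L$ is a *characteristic sample* of $L$ if the learner describes $L$ on every finite input $I$ with $C\subseteq I\subseteq L$. The *size* of a sample is the sum of the lengths of its strings.

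**Definition 3.** $D_k(n,m)$ is the least $s$ such that some learner has a characteristic sample of size at most $s$ for every language in $\mathcal M_k(n,m)$.

**Lemma 1.** *Suppose a learner has characteristic samples $C$ for $L$ and $C'$ for $L'$, where $L'\subsetneq L$. Then $C$ contains a string of $L-L'$. In particular, $D_k(n,m)\ge\ell_k(n,m)$.*

*Proof.* Otherwise $C\cup C'\subseteq L'\subseteq L$, and on this input the learner must describe both languages. For the last claim take $L'=\emptyset$, which has a one-tier grammar. □

## 4 Multi-tier languages

This section bounds what a grammar can remember, and deduces upper bounds on $\ell_k$ and $D_k$.

### 4.1 States

Given tiers $T_1,\dots,T_m$, the *state* of a string $u$ lists the last $h$ symbols of $\rtimes^hE_{T_i}(u)$ for each $i$. Let $Q=Q_k(n,m)$ be the greatest number of states for any choice of at most $m$ tiers.

**Lemma 2.** *We have*
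$$Q\le\binom{hn+m\binom k2}{hn}\quad\text{for finite } m,\qquad\text{and}\qquad Q\le(n+1)^{hn}.$$
*For $k=2$ the first bound is $\binom{n+m}{n}$, and also $Q<e\cdot n!$.*

*Proof.* Deleting all but the last $h$ occurrences of each symbol preserves the state and leaves a string of length at most $hn$. There are at most $(n+1)^{hn}$ such strings. If $h=1$, the string has no repeated symbol, and there are $\sum_{j=0}^n n!/j!<e\cdot n!$ of those.

For the first bound, call $(a,j)\in\Sigma\times\{1,\dots,h\}$ a *token*. It stands for the $j$th occurrence of $a$ from the end. Its weight $\omega_u(a,j)\geq1$ is the position of that occurrence in $u$. If there is no such occurrence, its weight is $-1$.

A *scoring* for $T$ gives distinct scores from $\{1,\dots,h\}$ to some tokens with symbols in $T$, and gives 0 to all other tokens. Let $s_{u,T}$ give $h$ to the last symbol of $E_T(u)$, $h-1$ to the one before it, and so on until the scores or the symbols run out. This scoring determines the component of the state for $T$. It is also the unique scoring for $T$ that maximizes the inner product with $\omega_u$, because the tokens present in $u$ have distinct positive weights and the others have negative weight.

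Put $d_u=\sum_i s_{u,T_i}$. If $d_u=d_v$, then
$$\sum_i\langle s_{v,T_i},\omega_u\rangle=\sum_i\langle s_{u,T_i},\omega_u\rangle .$$
Each term on the right is a unique maximum, so $s_{v,T_i}=s_{u,T_i}$ for all $i$. Hence $d_u$ determines the state. It is a vector of $hn$ nonnegative integers with sum at most $m\binom k2$, and the stated binomial coefficient counts these vectors. □

### 4.2 Sufficient samples

**Lemma 3.** *$\ell_k(n,m)<Q$ and $D_k(n,m)\le2^n(n+2)^k(k+1)Q$.*

*Proof.* Let $L\in\mathcal M_k(n,m)$. If $uvw\in L$ and the prefixes $u$ and $uv$ have the same state, then $uw\in L$. So the prefixes of a shortest string have distinct states, which proves the first claim.

For the second we use a string extension learner (Heinz, 2010). On every tier $T\subseteq\Sigma$, it forbids exactly the factors that its input does not attest. Suppose the input is contained in $L$ and attests every pair that $L$ attests. Then the hypothesis contains $L$. It also forbids everything that a grammar for $L$ forbids, so it equals $L$.

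There are at most $2^n(n+2)^k$ pairs $(T,f)$. For each one attested by $L$, choose a shortest witness in $L$, and mark the at most $k$ positions which spell an occurrence of $f$. They divide the rest of the witness into at most $k+1$ pieces. Deleting part of a piece leaves $(T,f)$ attested, so by the first paragraph each piece has length less than $Q$. The witness therefore has length less than $(k+1)Q$. These witnesses form a characteristic sample. □

## 5 A permutation counter

Throughout this section $k=2$. §5.1 fixes terminology, §5.2 gives the grammar, §5.3 shows that it counts, and §5.4 applies it to learning.

### 5.1 Terminology

Let $N\ge4$. The alphabet consists of the *data symbols* $X=\{1,\dots,N\}$, ten *markers* $M=\{\#_1,\dots,\#_{10}\}$, and two *arrows* $\uparrow$ and $\downarrow$. Thus $n=N+12$.

A *permutation* is a string over $X$ containing each data symbol once. A string over $X$ *alternates* if for all distinct $x,y\in X$ its projection to $\{x,y\}$ contains neither $xx$ nor $yy$.

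**Lemma 4.** *Let $\pi$ be a permutation and let $s\in X^*$ have no repeated symbol. Then $s\pi$ alternates if and only if $s$ is a suffix of $\pi$.*

*Proof.* If $s$ is a suffix of $\pi$, then $s\pi$ is a factor of $\pi\pi$, which alternates. Conversely, let $s\pi$ alternate and let $x$ occur in $s$. Every other data symbol occurs exactly once between the two occurrences of $x$. So each symbol of $s$ recurs exactly $N$ positions later, and $s$ is a suffix of $\pi$. □

A *block* is a string $\#_1v_1\#_2v_2\cdots\#_{10}v_{10}$ in which no $v_i$ contains a marker. Its $i$th *field* is $F_i=E_X(v_i)$. The *stretch* $F_{i..j}$ is $F_i\cdots F_j$. We also write $F_{8..3}$ for $F_{8..10}$ followed by $F_{1..3}$ of the next block. The stretches $F_{1..3}$, $F_{4..7}$ and $F_{8..10}$ are the three *rounds* of a block.

We will require a nonempty sequence of blocks to meet four conditions. Empty strings count as both increasing and decreasing.

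- **(C1)** In each block, the three rounds and the stretches $F_{3..6}$ and $F_{7..9}$ are permutations, and $F_{5..8}$ contains every data symbol.
- **(C2)** All stretches $F_{2..7}$, $F_{7..10}$ and $F_{8..3}$ alternate.
- **(C3)** In each block, $F_2$, $F_5$ and $F_9$ are single symbols, $F_1$ and $F_6$ are increasing, and $F_{4..5}$ and $F_8$ are decreasing.
- **(C4)** The first round of the string ends in $1$, and the last round ends in $N$.

### 5.2 The grammar

For a stretch $F_{i..j}$, let $O_{ij}$ be $M$ without the interior markers $\#_{i+1},\dots,\#_j$, with indices read cyclically. The grammar $G_N$ is given in the table, and $L_N$ denotes its language.

| Purpose | Tier | Forbidden 2-factors |
|---|---|---|
| Blocks | $M$ | all but $\rtimes\#_1$, $\#_i\#_{i+1}$ (cyclically) and $\#_{10}\ltimes$ |
| Blocks | $\Sigma$ | $\rtimes\sigma$ for $\sigma\ne\#_1$; any two arrows |
| (C1) | $O_{ij}\cup\{x\}$, for each of the six stretches and each $x\in X$ | $\#_i$ followed by a marker or $\ltimes$; also $xx$, except for $F_{5..8}$ |
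| (C2) | $O_{ij}\cup\{x,y\}$, for each of the three stretches and all $x<y$ | $xx$, $yy$ |
| (C3) | $X\cup M$ | $\#_2\#_3$, $\#_5\#_6$, $\#_9\#_{10}$ |
| (C3) | $X\cup M\cup\{\downarrow\}$ | $xy$ for data symbols $x>y$ |
| (C3) | $X\cup(M-\{\#_5\})\cup\{\uparrow\}$ | $xy$ for data symbols $x<y$ |
| (C3) | $M\cup\{\downarrow\}$ | $\#_i{\downarrow}$ for $i=1,2,5,6,9$ |
| (C3) | $M\cup\{\uparrow\}$ | $\#_i{\uparrow}$ for $i=2,4,5,8,9$ |
| (C4) | $\{1,x\}$, for each $x\ne1$ | $\rtimes1$ |
| (C4) | $\{x,N\}$, for each $x\ne N$ | $x\ltimes$ |

There are at most $3\binom N2+8N+5<2n^2$ tiers. All but four have at most 12 symbols.

**Lemma 5.** *Every string of $L_N$ is a nonempty sequence of blocks satisfying (C1)–(C4). Conversely, the fields of any such sequence are the fields of some string of $L_N$.*

*Proof.* The first two rows impose the block structure. On the tiers for (C1) and (C2), the stretch in question is delimited by markers and has no marker inside it. These rows therefore impose (C1) and (C2).

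A descent within a field needs an intervening $\downarrow$. An ascent within a field, or within $F_{4..5}$, needs an intervening $\uparrow$. By (C1), none of these strings repeats a symbol. The bans on arrows thus give the orders required in (C3), and they leave at most one data symbol in fields 2, 5 and 9. The tier $X\cup M$ makes those fields nonempty. Since rounds are permutations, the last two rows are equivalent to (C4).

For the converse, write out the fields and markers, and insert one $\uparrow$ at each ascent and one $\downarrow$ at each descent within a field. The rows for (C1) and (C2) also act on single fields outside their stretch. The rows for $F_{8..3}$ act in addition on the first and last rounds of the string. None of these repeats a symbol, so no violation arises there. Every other requirement of the table follows directly from (C1)–(C4). □

### 5.3 Counting

For a permutation $\pi=\pi_1\cdots\pi_N$, let $r_i$ be the number of $i'<i$ with $\pi_{i'}<\pi_i$, and define
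$$\operatorname{rank}(\pi)=\sum_{i=1}^N r_i\,(i-1)!.$$
The first $j$ terms sum to at most $j!-1$. They attain this value if $\pi_1\cdots\pi_j$ is increasing, and they vanish if it is decreasing.

**Lemma 6.** *In a block satisfying (C1)–(C3), the rank of the third round exceeds that of the first by at most 1. Every permutation other than $12\cdots N$ is the first round of such a block in which the increase is exactly 1.*

*Proof.* Name the ten fields
$$B,\ a,\ A\qquad U,\ b,\ V,\ A'\qquad B',\ c,\ A'',$$
where $a$, $b$ and $c$ are single symbols. Since $F_{3..6}$ and $F_{4..7}$ are permutations, $|A'|=|A|$. Likewise $F_{7..9}$ and $F_{8..10}$ give $|A''|=|A'|$. By (C2) and Lemma 4, $aA$ is a suffix of the second round and $A'$ is a suffix of the third. Hence $A=A'=A''$, the string $UbV$ is a rearrangement of $Ba$ ending in $a$, and $B'c$ is a rearrangement of $Ba$.

Let $j=|Ba|$, and let $\rho(x)$ count the symbols of $Ba$ smaller than $x$. We claim that $\rho(c)\le\rho(a)+1$. The field $V$ is either empty or increasing with last symbol $a$, so all its symbols are at most $a$. The symbol $c$ occurs in $F_{5..8}=bVAB'$ but not in $AB'$. There are thus two cases.

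- If $c$ occurs in $V$, then $\rho(c)\le\rho(a)$.
- If $c=b$, then every symbol of $U$ exceeds $c$, because $Ub$ is decreasing. So $\rho(c)\le|V|\le\rho(a)+1$.

The terms with $i>j$ are the same in the ranks of $BaA$ and $B'cA$. As $B$ is increasing and $B'$ is decreasing,
$$\operatorname{rank}(B'cA)-\operatorname{rank}(BaA)=\bigl(\rho(c)-\rho(a)\bigr)(j-1)!-\bigl((j-1)!-1\bigr)\le1,$$
with equality if $\rho(c)=\rho(a)+1$.

For the second claim, write the permutation as $BaA$, where $B$ is its longest increasing prefix. Let $b=c$ be the least symbol of $B$ greater than $a$. Let $U$ list the symbols of $B$ greater than $b$ in decreasing order. Let $V$ list the symbols of $Ba$ that are at most $a$ in increasing order. Let $B'$ list the symbols of $Ba$ other than $b$ in decreasing order, and put $A'=A''=A$. Then (C1) and (C3) hold by construction, the stretches $F_{2..7}$ and $F_{7..10}$ alternate by Lemma 4, and $\rho(c)=\rho(a)+1$. □

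**Example 2.** For $N=5$, the following block leads from $14523$, of rank 59, to $52143$, of rank 60.
$$\#_1\,1{\uparrow}4{\uparrow}5\ \#_2\,2\ \#_3\,3\quad\#_4\,5\ \#_5\,4\ \#_6\,1{\uparrow}2\ \#_7\,3\quad\#_8\,5{\downarrow}2{\downarrow}1\ \#_9\,4\ \#_{10}\,3$$

**Lemma 7.** *Every permutation ending in 1 is the first round of a string in $L_N$. Every string in $L_N$ has length at least $(N+1)!$.*

*Proof.* Start from the given permutation and repeatedly apply the second part of Lemma 6, beginning each block with the third round of the previous one. The rank rises each time, so we reach a permutation ending in $N$, and there we stop. The stretches $F_{8..3}$ alternate by Lemma 4, and Lemma 5 gives a string of $L_N$.

In any string of $L_N$, Lemma 4 applied to $F_{8..3}$ shows that each block begins with the third round of its predecessor. By (C4), the first rank is less than $(N-1)!$ and the last is at least $(N-1)(N-1)!$. Lemma 6 then requires more than $(N-2)(N-1)!$ blocks. Each contains $3N$ data symbols, and $3(N-2)\,N!\ge(N+1)!$ for $N\ge4$. □

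**Theorem 1** (Shortest strings)**.** *For $n\ge16$ and $2n^2\le m\le\infty$,*
$$(n-11)!\ \le\ \ell_2(n,m)\ <\ e\cdot n!.$$

*Proof.* Combine Lemmas 2, 3 and 7, with $N=n-12$. □

This has a consequence for paths. A 2-path of $w$ is a triple $\langle x,Z,y\rangle$ such that $\rtimes w\ltimes$ has a factor $xvy$ in which $Z$ is the set of symbols of $v$.

**Corollary 1.** *For $n\ge16$ there is a string $w$ such that every string with the same 2-paths as $w$ has length at least $(n-11)!$.*

*Proof.* Take $w\in L_N$. For $x,y\in T\cup\{\rtimes,\ltimes\}$, a string attests $(T,xy)$ exactly when it has a path $\langle x,Z,y\rangle$ with $Z\cap T=\emptyset$. So any string with the paths of $w$ lies in $L_N$. □

There are at most $(n+1)^22^n$ paths in all, so counting paths can greatly underestimate the data needed to exhibit them.

### 5.4 Identification from characteristic samples

We first show that a learner can need exponentially many of these long strings.

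**Theorem 2** (Optimal sample size)**.** *For $n\ge16$,*
$$2^{n-14}\,(n-12)!\ \le\ D_2(n,\infty)\ \le\ 9\cdot2^n\,(n+2)!.$$

*Proof.* Lemmas 2 and 3 give the upper bound $3e\cdot2^n(n+2)^2n!$, which is at most the stated one for these $n$.

For the lower bound put $N=n-12$, $W=\{3,\dots,N\}$ and $r=\lfloor|W|/2\rfloor$. For $w\in L_N$, let $p(w)$ be the set of data symbols before the first $2$. Since the first round ends in 1, we have $p(w)\subseteq W$. By Lemma 7, every subset of $W$ arises in this way.

For $Y\subseteq W$, let $K_Y$ be the constraint that forbids $\rtimes2$ on the tier $X-Y$. A string $w\in L_N$ violates $K_Y$ exactly when $p(w)\subseteq Y$. Adding to $G_N$ all $K_Y$ with $|Y|<r$ gives the language
$$L=\{w\in L_N:\ |p(w)|\ge r\}.$$
If $|Y|=r$, adding $K_Y$ as well removes from $L$ exactly the strings with $p(w)=Y$. These sets of strings are nonempty and pairwise disjoint. By Lemma 1, a characteristic sample of $L$ meets each of them. Its size is therefore at least
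$$\binom{N-2}{r}(N+1)!\ \ge\ \frac{2^{N-2}}{N-1}(N+1)!\ \ge\ 2^{N-2}N!.\qquad\square$$

These targets have no short strings, so knowing their tiers would not remove the factorial cost. The next theorem isolates the cost of finding the tiers. The *informed learner* is given a list of tiers and permits on each just the factors that its input attests (Heinz et al., 2011). The proof uses what Jardine and Heinz call an *exclusive blocker*, a tier symbol that appears in no forbidden factor.

**Theorem 3** (The cost of one unknown tier)**.** *For $n\ge17$ there are grammars $G$ and $G'$ over $n$ symbols, each with at most $2n^2$ tiers, such that $G'$ is $G$ with one more tier and the following hold.*

1. *Given the tiers of either grammar, the informed learner has a characteristic sample for its language of size $O(n^3)$, consisting of strings of length $O(n)$.*
2. *If one learner has characteristic samples for both languages, its sample for the language of $G$ contains a string of length at least $(n-12)!$.*

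*Proof.* Let $N=n-13$. Form $G$ by adding a new symbol $z$ to every tier of $G_N$, with no new forbidden factors. Form $G'$ by also forbidding $\rtimes\ltimes$ on the tier $\{z\}$. Call the languages $L$ and $L'$. Then $L-L'$ consists of the strings of $L$ without $z$, so it equals $L_N$. Lemmas 1 and 7 give part 2.

For part 1, let $w\in L$ attest $(T,xy)$, where $T$ is a tier of $G$. Then $\rtimes w\ltimes$ has a factor $xvy$ in which $v$ avoids $T$. In particular, $v$ avoids $z$.

We bound $|v|$. A factor of $v$ without markers has no repeated data symbol and no adjacent arrows, so its length is at most $2N+1$. The markers in $v$ occur in cyclic order. If there were 13 of them, $v$ would contain every marker and a complete segment from $\#_1$ to $\#_4$. The constraints for $F_{1..3}$ would then put every data symbol in $v$. This is impossible, because $T$ contains a marker or a data symbol. Hence $|v|\le12+13(2N+1)$.

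Now form a string from $xvy$ as follows. At each end, delete the boundary symbol if there is one, and otherwise attach a $z$. On any tier of $G$, a 2-factor of the result either contains $z$ or is attested by $w$. So the result lies in $L$, and it attests $(T,xy)$. It also contains $z$, since otherwise it would be a string of $L_N$ that avoids $T$. It therefore lies in $L'$.

All but four of the $O(n^2)$ tiers have bounded size, so there are $O(n^2)$ pairs $(T,xy)$ to witness. Take one short witness for each, and add $zz$ for the tier $\{z\}$. This sample lies in $L'$ and has size $O(n^3)$. On the tiers of either grammar it attests everything that the corresponding language attests. As in Lemma 3, it is characteristic for the informed learner in both cases. □

## 6 Fewer tiers and longer factors

### 6.1 The number of tiers

Counters can be nested, in the manner of the Zimin words $a$, $bab$, $cbcacbc,\dots$

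**Lemma 8.** $\ell_2(n_1+n_2,\,m_1+m_2)+1\ \ge\ \bigl(\ell_2(n_1,m_1)+1\bigr)\bigl(\ell_2(n_2,m_2)+1\bigr).$

*Proof.* Take extremal languages $L_1$ and $L_2$ over disjoint alphabets $\Sigma_1$ and $\Sigma_2$. Keep the constraints of $L_1$. In each constraint of $L_2$, add $\Sigma_1$ to the tier. Also forbid there every factor obtained from a forbidden one by replacing one or both boundary symbols with symbols of $\Sigma_1$.

The resulting language consists of the strings $u_0\sigma_1u_1\cdots\sigma_tu_t$ with $\sigma_1\cdots\sigma_t\in L_1$ and every $u_i\in L_2$. If the shortest lengths in $L_1$ and $L_2$ are $a$ and $b$, its shortest length is $a+(a+1)b$. □

**Theorem 4** (Tradeoff for $k=2$)**.** *For $1\le m\le n^2$,*
$$\binom{n+m}{n}\,2^{-O(\min(n,m))}\ \le\ \ell_2(n,m)+1\ \le\ \binom{n+m}{n}.$$

*Proof.* Lemmas 2 and 3 give the upper bound.

Suppose $m\le n$. One tier on $b$ symbols can define a language whose only string lists those symbols, so $\ell_2(b,1)\ge b$. Lemma 8 gives $\ell_2(n,m)+1\ge(\lfloor n/m\rfloor+1)^m\ge(n/m)^m$. This suffices, because $\binom{n+m}{m}\le(2en/m)^m$.

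Suppose $n\le m\le n^2$. Now $\binom{n+m}{n}\le(2em/n)^n$, so we need the lower bound $(m/n)^n2^{-O(n)}$. Put $b=\lfloor m/(2n)\rfloor\le n/2$. If $b<32$, the bound is trivial. Otherwise divide the alphabet as evenly as possible into $\lceil n/b\rceil$ parts. Their sizes $n_i$ lie between $b/2$ and $b$. Apply Theorem 1 to each part and nest the results. This uses at most $\sum_i2n_i^2\le2bn\le m$ tiers, and gives
$$\ell_2(n,m)+1\ \ge\ \prod_i(n_i-11)!\ \ge\ \prod_i\frac{(n_i/e)^{n_i}}{2^{11n_i}}\ \ge\ b^n2^{-O(n)}.$$
Finally, $b\ge m/(4n)$. □

In particular, $\ell_2(n,m)$ has order $n^m$ for each fixed $m$. Also, $n^{2-o(1)}$ tiers are necessary to force length $(n!)^{1-o(1)}$, so the number of tiers in Theorem 1 has the best possible exponent.

### 6.2 The length of factors

For larger $k$, each symbol can store $h=k-1$ independent digits. It does so through the positions of its last $h$ occurrences relative to a shared clock.

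**Lemma 9.** *For $N\ge1$ and $q\ge4$,*
$$\ell_k\bigl(N+hq+2\lceil\sqrt{hN}\rceil+4,\ \ 7hNq\bigr)\ \ge\ (q-2)^{hN}.$$

*Proof.* The alphabet consists of a set $X$ of $N$ data symbols, *clock* symbols $t_0,\dots,t_{hq-1}$, two sets $P$ and $P'$ of $\lceil\sqrt{hN}\rceil$ symbols each, and four symbols $\#,\dagger,e_1,e_2$.

*Format.* In this proof a *round* consists of slots $0,\dots,hq-1$. Slot $j$ has the form $t_j\,p\,p'\,e\,u$ with $p\in P$, $p'\in P'$, $e\in\{e_1,e_2\}$ and $u\in X^*$. For $0\le i<h$, the slots $iq,\dots,iq+q-1$ form *group* $i$. Each data symbol occurs exactly once in each group.

A *block* is $\#R_1\dagger R_2$, where $R_1$ is a round using only $e_1$ and $R_2$ is a round using only $e_2$. All slots in a block carry the same pair $(p,p')$, called its *name*. Strings are nonempty sequences of blocks. The following $N+5$ constraints on 2-factors impose this format.

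- On three tiers, permit just the 2-factors that occur in strings of the format. These tiers are $\Sigma$, the clock symbols together with $\#$ and $\dagger$, and $\{\#,\dagger,e_1,e_2\}$.
- On $P\cup\{\#\}$, forbid adjacent distinct members of $P$, and likewise for $P'$.
- For each $x\in X$, on $\{x,t_0,t_q,\dots,t_{(h-1)q}\}$, forbid $xx$ and forbid a clock symbol followed by anything other than $x$.

*Counter.* A *digit* is a pair $(x,i)$ of a data symbol and a group. Its value in a round is $v$ if $x$ occurs in slot $iq+v$. Number the digits $1,\dots,hN$, with digit 1 in group 0, and give them distinct names in $P\times P'$. We impose four conditions.

- **(D1)** From one round to the next, no digit decreases by more than 1.
- **(D2)** A digit decreases only between the two rounds of a block with its name.
- **(D3)** In a block with the name of digit $d<hN$, digit $d+1$ is $0$ in the first round and $q-1$ in the second.
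- **(D4)** Digit 1 is $q-1$ in the first round of the string and $0$ in the last.

Consider $k=h+1$ consecutive occurrences of $x$. The first is in some slot $s$, and the last is in a slot $s'$ of the same group in the next round. The clock symbols absent between them are exactly the $t_j$ with $s'<j\le s$. So forbidding $x^k$ on all tiers $\{x,t_j,t_{j+1}\}$ is equivalent to (D1).

For (D2), let the digit $(x,i)$ have name $(p,p')$. Forbid $x^k$ on $\{x,t_j,\sigma\}$ for each slot $j$ in group $i$ and each $\sigma\in\{\dagger,p,p'\}$. This says that whenever the digit decreases, all of $\dagger$, $p$ and $p'$ occur between its old and new positions. That happens exactly when the two rounds form a block named $(p,p')$.

Condition (D3) consists of statements of the form "if slot $j$ carries $p,p',e$, then it contains $x$," two for each $d$. For each statement, take the tier consisting of $x$, the clock symbols, and $(P\cup P'\cup\{e_1,e_2\})-\{p,p',e\}$. On it, forbid $t_j$ followed by a clock symbol or $\ltimes$.

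For (D4), let digit 1 be $(x,0)$. Forbid $\rtimes x$ on $\{x,t_{q-1}\}$ and $x^h\ltimes$ on $\{x,t_1\}$. The total number of tiers is at most $(N+5)+4hNq+2hN+2\le7hNq$.

*The language is nonempty.* Count down in base $q$ from $q^{hN}-1$ to $0$, with digit 1 most significant. Use one block for each subtraction, holding the old and new values and named after the digit that decreases. This satisfies (D1)–(D4).

*Every string is long.* We claim that if digit $d$ is $q-1$ in one round and $0$ in a later one, then these rounds are at least $(q-2)^{hN-d+1}$ apart. The proof is by downward induction on $d$. By (D1) and (D2), the interval contains at least $q-1$ blocks with the name of $d$. This settles the case $d=hN$. For $d<hN$, condition (D3) makes digit $d+1$ go from $q-1$ to $0$ between each two successive such blocks. This gives at least $q-2$ disjoint intervals to which the induction hypothesis applies, and proves the claim. By (D4), the claim for $d=1$ proves the lemma. □

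**Theorem 5** (Tradeoff for fixed $k$)**.** *Fix $k\ge2$ and let $n\to\infty$.*

1. *For $n\le m\le n^2/\log n$, both $\ell_k(n,m)$ and $D_k(n,m)$ are within a factor $2^{O(n)}$ of $(m/n)^{(k-1)n}$. For $k=2$ this holds throughout $n\le m\le n^2$.*
2. *For $n^2/\log n\le m\le\infty$, both are $n^{(k-1+o(1))n}$.*

*Proof.* Lemma 2 gives $Q\le\bigl(e(1+km/(2n))\bigr)^{hn}$ and $Q\le(n+1)^{hn}$. With Lemma 3, these yield the upper bounds.

By Lemma 1, it is enough to prove the lower bounds for $\ell_k$. Put $\mu=\min(m/n,\ n/\log n)$. We show that $\ell_k(n,m)\ge\mu^{hn}2^{-O(n)}$, which covers both parts. Let $q=\lfloor\mu/(7h)\rfloor$. If $q<4$, the bound is trivial. Otherwise apply Lemma 9 with $N=n-hq-2\lceil\sqrt{hn}\rceil-4$, which is positive for large $n$. This uses at most $n$ symbols and at most $n\mu\le m$ tiers. Since $n-N=O(n/\log n)$ and $\mu/(28h)\le q-2\le n$,
$$(q-2)^{hN}\ \ge\ (q-2)^{hn}\,n^{-O(n/\log n)}\ \ge\ \mu^{hn}2^{-O(n)}.$$
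The wider range for $k=2$ follows from Theorem 4. □

**Remark 1.** In the remaining range $2\le m\le n$, we have $D_k(n,m)=2^{\Theta(n)}$. Lemmas 2 and 3 give the upper bound. For the lower bound, take the one-tier language $L=\{a_1,b_1\}\cdots\{a_r,b_r\}$ with $r=\lfloor n/2\rfloor$. For $w\in L$, forbidding $\rtimes\ltimes$ on the tier of symbols absent from $w$ removes $w$ and nothing else. By Lemma 1, a characteristic sample contains all $2^r$ strings of $L$.

## 7 Discussion

Three quantitative questions remain. First, the bounds in Theorems 1 and 2 differ by polynomial factors, and we do not know whether $\ell_2(n,\infty)=\Theta(n!)$. Second, the factor $2^n$ in Theorem 2 is obtained with exponentially many tiers, whereas the factorial length needs only $2n^2$. We do not know whether polynomially many tiers suffice for the full bound. Third, for $k\ge3$ and unrestricted $m$, our bounds differ by a factor $(\log n)^{O(n)}$. This loss arises because the clock symbols in Lemma 9 store no digits.

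The results also bear on restrictions proposed for phonology. A family of tiers that are pairwise disjoint or nested has at most $2n$ members, so the conjecture of Aksënova and Deshmukh (2018) would limit the required data to $2^{O(n)}$. Lemmas 2 and 3 give the same bound for any $O(n)$ tiers, however they overlap. Superexponential growth thus requires a superlinear number of tiers, and by Theorem 5 any superlinear number is enough. By Remark 1, a limit of two or more on the number of tiers cannot by itself give a polynomial bound.

## 8 Conclusion

For arbitrary intersections of TSL$_2$ languages over $n$ symbols, the optimal worst-case characteristic sample has size $2^n n!$ up to polynomial factors. The factor $2^n$ counts the examples needed to rule out possible tiers. The factor $n!$ is the length that those examples can be forced to have. Any smaller guarantee must therefore restrict how tiers combine or ask for less than exact identification from a positive sample.
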